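# Markov Plans for Non-Markov Abstractions: Abstract Value Iteration within the Optimal Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning over subgoal regions and options leads to an abstract decision process (ADP) that need not be Markov. Jothimurugan, Bastani and Alur bounded the loss of a conservative plan when the ADP is nearly Markov. We give an algorithm that needs no such assumption, has a smaller loss bound, and still returns a Markov plan: one option for each region. On every ADP, its bound is at most twice the worst-case loss of the best deterministic controller, even one that remembers every concrete state and reward. Against randomized controllers the factor is 27/4, and one bit of memory lowers it to 4. No fixed amount of memory lets a deterministic plan improve the constants 2 and 4. For deterministic goal-reaching tasks, we also remove the horizon and the number of regions from the bound against the unrestricted optimal policy.

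## 1 INTRODUCTION

Hierarchical reinforcement learning replaces a long control problem by a short one, whose states are a few subgoal regions and whose actions are options that travel between them. The result of an option depends on where in a region it starts, so the short problem is usually not Markov.

Jothimurugan, Bastani and Alur (2021) describe this dependence by intervals for the rewards and discounted transition probabilities. Their algorithm, robust abstract value iteration (R-AVI), plans for the lower endpoints. Suppose there are $n$ regions, the discount factor is $\gamma$, and the reward and transition intervals have widths at most $\varepsilon_R$ and $\varepsilon_T$. Their main theorem states that if $n\varepsilon_T<1-\gamma$, then R-AVI loses at most

$$
\frac{(1-\gamma)\varepsilon_R+n\varepsilon_T}{(1-\gamma)(1-\gamma-n\varepsilon_T)} \tag{1}
$$

against the optimal option policy.

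One way to improve (1) is to find the best function of the same parameters. We do this by adapting an argument of Lobel and Parr (2024). Such a bound is tight only on the hardest ADPs, however. We ask for a bound that is nearly the best possible on *every* ADP. Since the ADP is not Markov, it is unclear whether a plan that looks only at the current region can meet this standard.

We show that it can. Our algorithm, *balanced abstract value iteration (B-AVI)*, has the same input and the same type of output as R-AVI. It follows the optimistic option in regions where the risk of doing so is no larger than the possible gain. Its loss bound is within a factor 2 of what any deterministic controller can guarantee from the ADP, and within a constant factor of what any randomized controller can guarantee. The main work is in proving the corresponding lower bounds.

**Illustrative example.** Consider a single choice between a safe option worth exactly $\eta<1/2$ and a risky option whose value lies in $[0,1]$. R-AVI takes the safe option and can lose $1-\eta$. B-AVI takes the risky option and certifies a loss of at most $\eta$. Thus R-AVI can be arbitrarily far from the best guarantee, even when $\varepsilon_T=0$.

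Planning for interval midpoints does not repair this. Let the risky option begin a chain of $m$ transitions, each with discounted probability in $[0,\gamma]$, followed by reward 1. Let the safe option be worth $2(\gamma/2)^m$. The midpoint model prefers the safe option, whose worst-case loss is $2^{m-1}-1$ times that of the risky one.

**Related work.** Abel et al. (2020) bound the value lost by state-action abstractions. Lobel and Parr (2024) make one of these bounds tight by tracking the overlap of transition distributions. Part (a) of our main theorem has the same form as their bound, and its proof uses their idea. Cipollone et al. (2025) obtain guarantees for abstractions that options can approximately realize. These results bound the loss by uniform error parameters and do not compare it with the best guarantee for the given abstraction. Optimistic and pessimistic value iteration are standard (Givan et al., 2000; Iyengar, 2005; Nilim and El Ghaoui, 2005).

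Our criterion is a form of minimax regret. Xu and Mannor (2009), Ahmed et al. (2017) and Rigter et al. (2021) study it for an unknown MDP on the visible states. In an ADP, the parameters can change at each visit to a region, because the concrete state changes. For combinatorial problems with interval costs, the midpoint solution is a 2-approximation (Kasperski and Zieliński, 2006), also against randomized solutions (Mastin et al., 2015). The example above shows that this fails for uncertain transitions.

The closest ideas come from discounted games without chance moves. Hunter et al. (2016) and Cadilhac et al. (2019) express regret through the first point at which two strategies disagree. They show that regret is minimized by playing optimistically and then switching to pessimistic play at a threshold that depends on elapsed time. We borrow both the first-disagreement decomposition and this switching pattern. Our results allow stochastic transitions, dispense with the clock, and give sharp constants for doing so.

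## 2 PROBLEM FORMULATION

**Background.** We use the setting of Jothimurugan et al. (2021). The concrete MDP has Borel state and action spaces, rewards in $[0,1]$, and discount $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$. There are $n\ge2$ disjoint subgoal regions, indexed by $i$, which need not cover the state space. The initial distribution is supported on region $i_0$.

Region $i$ has a finite nonempty set $\mathcal O_i$ of options (Sutton et al., 1999). Each option runs until it enters another region, possibly forever. The *outcome* of option $o$ at state $s$ is the pair $(r,p)$, where

- $r$ is the expected discounted reward collected by the option;
- $p_j=\mathbb E[\gamma^{\text{duration}}\,\mathbf 1(\text{the option ends in region }j)]$.

Write $|p|=\sum_jp_j$. Every outcome from region $i$ lies in

$$
K_i=\{(r,p):\ p\ge0,\ p_i=0,\ |p|\le\gamma,\ 0\le r\le(1-|p|)V_{\max}\}.
$$

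The optimal option policy $\rho^*$ may depend on the concrete state. Its value function is $V^*_{\mathcal O}$. We write $V^\rho$ for the value function of a policy $\rho$, and $J(\rho)$ for its value from the initial distribution. A *Markov plan* is an option policy that is constant on each region.

**Definition 2.1.** An *ADP* is a family of nonempty compact sets $U(i,o)\subseteq K_i$. An MDP with regions and options is an *instance* of the ADP if the outcome of $o$ at every state of region $i$ belongs to $U(i,o)$.

The input of R-AVI is the *interval ADP*. Here $U(i,o)$ is the intersection of $K_i$ with the box given by the infimum and supremum, over region $i$, of each coordinate of the outcome. General sets allow more informative summaries. Let $\varepsilon_R$, $\varepsilon_T$ and $\delta$ be the respective maxima of

$$
r-r',\qquad \max_j\,(p_j-p'_j),\qquad \sum_j(p_j-p'_j)_+
$$

over all $i,o$ and all $(r,p),(r',p')\in U(i,o)$. Then $\delta\le\min\{\gamma,(n-1)\varepsilon_T\}$.

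**Problem formulation.** A *controller* chooses each option as a function, possibly random, of all concrete states, actions and rewards seen so far. It knows the ADP but has no other prior knowledge of the transitions and rewards. The *worst-case loss* of a controller $\sigma$ is the supremum of $V^*_{\mathcal O}(s_0)-V^\sigma(s_0)$ over all instances and all $s_0$ in region $i_0$.

Let $\ell_{\det}$ and $\ell_{\rm rand}$ be the infima of the worst-case loss over deterministic and randomized controllers, respectively. These are the best bounds that can be guaranteed from the given ADP. We seek a Markov plan that comes close to them.

## 3 BALANCED ABSTRACT VALUE ITERATION

**Algorithm.** For $f\in\mathbb R^n$, define

$$
\underline Q_{i,o}f=\min_{(r,p)\in U(i,o)}(r+p\cdot f),\qquad
\overline Q_{i,o}f=\max_{(r,p)\in U(i,o)}(r+p\cdot f).
$$

B-AVI first solves

$$
\underline V(i)=\max_o\underline Q_{i,o}\underline V,\qquad
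\overline V(i)=\max_o\overline Q_{i,o}\overline V. \tag{2}
$$

Fix maximizing options $o^-(i)$ and $o^+(i)$, respectively. We omit the argument $i$ when it is clear. In an interval ADP, the lower corner of each box belongs to $U(i,o)$, so $o^-$ is the plan of R-AVI. Put

$$
W=\overline V-\underline V,\qquad
a(i)=\max\Big\{\underline V(i),\ \max_{o\ne o^+(i)}\overline Q_{i,o}\overline V\Big\},
$$

where an empty maximum is $-\infty$. Thus $a(i)$ bounds what can be earned by choosing an option other than $o^+$.

Next, B-AVI evaluates the optimistic options pessimistically, with a floor:

$$
Z(i)=\max\{\underline V(i)-W(i),\ \underline Q_{i,o^+}Z\}. \tag{3}
$$

The *balanced plan* is

$$
\rho_Z(i)=\begin{cases}o^+(i)&\text{if }\underline Q_{i,o^+}Z\ge\underline V(i)-W(i),\\ o^-(i)&\text{otherwise.}\end{cases}
$$

Finally, let $D=a-Z$ and $P_if=\max_{(r,p)\in U(i,o^+)}p\cdot f$. For $c\in\{1,2\}$, define $G_c$ by

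$$
G_c(i)=\min\big\{cW(i),\ \max\{D(i),\ P_iG_c\}\big\}. \tag{4}
$$

B-AVI returns $\hat\rho=\rho_Z$ if $G_2(i_0)\le W(i_0)$, and $\hat\rho=o^-$ otherwise. It also returns the bound

$$
\Gamma=\min\{G_2(i_0),W(i_0)\}.
$$

Equations (2)–(4) are solved by tabular value iteration. For an interval ADP, each optimization over $U(i,o)$ is a linear program in $n+1$ variables. As in the analysis of R-AVI, we work with the exact ADP and exact fixed points.

**Bound vs. $\rho^*$.** Our main result makes no assumption on the size of $\varepsilon_T$.

**Theorem 3.1.** *For every ADP, value iteration for (2)–(4) converges at rate $\gamma$. On every instance, the Markov plan $\hat\rho$ satisfies $J(\hat\rho)\ge J(\rho^*)-\Gamma$. Moreover,*

$$
\text{(a)}\quad \Gamma\le\frac{(1-\gamma)\varepsilon_R+\delta}{(1-\gamma)(1-\gamma+\delta)},
\qquad
\text{(b)}\quad \Gamma\le2\,\ell_{\det},
\qquad
\text{(c)}\quad \Gamma\le\tfrac{27}{4}\,\ell_{\rm rand}.
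$$

Part (a) already implies (1), and the proof shows that it holds for the loss of R-AVI as well. Parts (b) and (c) fail for R-AVI with any constant, by the example in Section 1.

Now consider the *switching plan*. It uses $o^+$ until it first reaches a region with $G_1(i)=W(i)$, and uses $o^-$ from then on. This takes one bit of memory.

**Theorem 3.2.** *On every instance, the switching plan loses at most $G_1(i_0)$. Furthermore, $G_1(i_0)\le\Gamma$ and $G_1(i_0)\le4\,\ell_{\rm rand}$.*

An *$m$-state plan* is a deterministic automaton with $m$ memory states that reads region indices and outputs options. A Markov plan has $m=1$, and the switching plan has $m=2$. The next result shows that the constants 2 and 4 are optimal for every fixed $m$.

**Theorem 3.3.** *Let $\gamma\ge1/2$. There are two ADPs, each with two regions, on which every $m$-state plan has worst-case loss at least $\gamma^{2m}$. The first is an interval ADP with $\ell_{\det}\le1-\gamma/2$. The second has $\ell_{\rm rand}\le5/4-\gamma$.*

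As $\gamma\to1$, the resulting ratios tend to 2 and 4.

**Bound vs. $\pi^*$.** Jothimurugan et al. also prove (1) against the optimal policy $\pi^*$ of the concrete MDP, in the following setting.

**Assumption 3.4.** The dynamics are deterministic. There is an absorbing goal region $g\ne i_0$, and the only reward is 1 on entering it. There is a set $E$ of pairs of regions such that, on every trajectory from $i_0$ to $g$, any two consecutively visited distinct regions form a pair in $E$. For each $(i,j)\in E$ with $i\neq g$, some option in $\mathcal O_i$ maximizes, over all policies, the supremum of $p_j$ over region $i$.

We state the bottleneck condition for *consecutive* regions. This is the form that the earlier proof uses, since an option stops at the first other region it enters.

**Theorem 3.5.** *Under Assumption 3.4, consider the interval ADP and let $\lambda=\min\{1,\varepsilon_T/(1-\gamma)\}$. Then*

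$$
J(\pi^*)-J(o^-)\le\max\{\varepsilon_R,\varepsilon_T\}\cdot\max_{1\le m<n}m\lambda^{m-1}.
$$

*In particular, the loss is at most $\max\{\varepsilon_R,\varepsilon_T\}$ whenever $\varepsilon_T\le(1-\gamma)/2$.*

The last condition follows from $n\varepsilon_T<1-\gamma$. By comparison, (1) is at least $\varepsilon_R/(1-\gamma)+n\varepsilon_T/(1-\gamma)^2$.

**Implications.** The number $\Gamma$ measures the quality of an abstraction from both sides, since $\Gamma/2\le\ell_{\det}\le\Gamma$. If it is small, a Markov plan performs well. If it is large, memory and randomization cannot rescue the guarantee, and one needs a more informative abstraction. Theorem 3.3 shows that a deterministic plan over regions needs on the order of $1/(1-\gamma)$ memory states to improve the factor 2 by a constant.

## 4 CONCLUSIONS

Although an ADP is not Markov, a Markov plan achieves its best deterministic guarantee within the optimal factor 2. Two constants remain undetermined. For Markov plans against randomized controllers, we know only that the best factor lies between 4 and 27/4. Also, our example for the factor 4 is not an interval ADP, so a smaller factor may hold for intervals.

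## A Proofs of Theorems

A vector $f\in\mathbb R^n$ is also viewed as a function on concrete states that is constant on regions. Write $T_of(s)$ for the expected discounted value of $f$ at the end of option $o$ started at $s$, and $R_o(s)$ for the option's reward. In every instance, for $s$ in region $i$,

$$
\underline Q_{i,o}f\le R_o(s)+T_of(s)\le\overline Q_{i,o}f. \tag{5}
$$

We repeatedly use *comparison*: if $\mathcal F$ is a monotone contraction in the supremum norm and $\mathcal Ff\ge f$, then its fixed point is at least $f$. The same holds with both inequalities reversed.

### A.1 Proof of Theorems 3.1 and 3.2

#### A.1.1 Proof of Convergence

**Lemma A.1.** *Each right-hand side in (2)–(4) is a monotone $\gamma$-contraction in its unknown. The solutions satisfy*

$$
0\le\underline V\le a\le\overline V\le V_{\max},\qquad
\underline V-W\le Z\le\underline V,\qquad 0\le G_1\le G_2.
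$$

*In every instance, $\underline V\le V^{o^-}\le V^*_{\mathcal O}\le\overline V$.*

*Proof.* Since $p\ge0$ and $|p|\le\gamma$, the maps $f\mapsto r+p\cdot f$ and $f\mapsto p\cdot f$ are monotone and $\gamma$-Lipschitz. Maxima and minima, including those with constants, preserve both properties.

We have $0\le r$ and $r+|p|V_{\max}\le V_{\max}$ on $K_i$, and $\underline Q\le\overline Q$. Comparison gives $0\le\underline V\le\overline V\le V_{\max}$, and the bounds on $a$ follow.

The right-hand side of (3), evaluated at $\underline V$, is at most $\underline V$. Hence $Z\le\underline V$ and $D\ge0$. Comparison in (4) then gives $0\le G_1\le G_2$. The last assertion follows from (5), by comparison for the concrete Bellman operators. ∎

#### A.1.2 Proof of Performance Bounds

**Lemma A.2.** $\displaystyle\max_iW(i)\le\frac{\varepsilon_R+\delta V_{\max}}{1-\gamma+\delta}$.

*Proof.* Let $i$ maximize $W$, and put $w=W(i)$. Let $(r,p)$ attain $\overline Q_{i,o^+}\overline V=\overline V(i)$, and let $(r',p')$ attain $\underline Q_{i,o^+}\underline V\le\underline V(i)$. Let $q$ be the coordinatewise minimum of $p$ and $p'$, and put $d=|p-q|\le\delta$. Then $|q|\le\gamma-d$, so

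$$
w\le r-r'+(p-q)\cdot\overline V+q\cdot W\le\varepsilon_R+dV_{\max}+(\gamma-d)w.
$$

Since $w\le V_{\max}$, we may replace $d$ by $\delta$. Rearranging gives the bound. ∎

**Lemma A.3.** *In every instance, $V^*_{\mathcal O}-V^{\rho_Z}\le G_2$.*

*Proof.* By (3), $Z\ge2\underline V-\overline V$. Thus every $(r,p)\in U(i,o^-)$ satisfies $r+p\cdot Z\ge2(r+p\cdot\underline V)-(r+p\cdot\overline V)$. It follows that

$$
\underline Q_{i,o^-}Z\ \ge\ 2\underline V(i)-\overline Q_{i,o^-}\overline V\ \ge\ \underline V(i)-W(i). \tag{6}
$$

Call a region *optimistic* if the first case in the definition of $\rho_Z$ applies, and *conservative* otherwise. In an optimistic region, $\underline Q_{i,o^+}Z=Z(i)$. In a conservative region, $Z(i)=\underline V(i)-W(i)$, so (6) gives $\underline Q_{i,o^-}Z\ge Z(i)$. Comparison yields $V^{\rho_Z}\ge Z$.

Put $\Delta=V^*_{\mathcal O}-V^{\rho_Z}$. Then $\Delta\le\overline V-Z\le2W$ everywhere. We next bound $\Delta(s)$ according to the region $i$ of $s$.

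Suppose $i$ is conservative. Then $\underline Q_{i,o^+}Z<\underline V(i)-W(i)$, so (6) forces $o^-\ne o^+$. Consequently $\overline Q_{i,o^-}\overline V\le a(i)$, and

$$
V^{\rho_Z}(s)\ge\underline Q_{i,o^-}Z\ge2\underline V(i)-a(i).
$$

Therefore $\Delta(s)\le\overline V(i)-2\underline V(i)+a(i)=D(i)$.

Suppose $i$ is optimistic. If $\rho^*(s)\ne o^+$, then $V^*_{\mathcal O}(s)\le a(i)$ and $\Delta(s)\le D(i)$. If $\rho^*(s)=o^+$, the rewards cancel and $\Delta(s)=T_{o^+}\Delta(s)$.

Let $d=\sup_s(\Delta(s)-G_2(s))_+$. In all cases,

$$
\Delta(s)\le\min\{2W(i),\max\{D(i),P_iG_2+\gamma d\}\}\le G_2(i)+\gamma d.
$$

Hence $d\le\gamma d$, and $d=0$. ∎

**Lemma A.4.** *Let $V^{\rm sw}$ be the value of the switching plan before it has switched. In every instance, $V^*_{\mathcal O}-V^{\rm sw}\le G_1$.*

*Proof.* Where $G_1=W$, we have $V^{\rm sw}=V^{o^-}\ge\underline V\ge Z$, and the loss is at most $W=G_1$.

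In any other region, $G_1(i)=\max\{D(i),P_iG_1\}<W(i)$. Thus $Z(i)>a(i)-W(i)\ge\underline V(i)-W(i)$, and so $Z(i)=\underline Q_{i,o^+}Z$. Comparison gives $V^{\rm sw}\ge Z$.

Put $\Delta=V^*_{\mathcal O}-V^{\rm sw}$. In these other regions, distinguishing whether $\rho^*(s)=o^+$ gives $\Delta(s)\le\max\{D(i),T_{o^+}\Delta(s)\}$ as before. So $d=\sup_s(\Delta-G_1)_+$ again satisfies $d\le\gamma d$. ∎

#### A.1.3 Proof of Lower Bounds

Fix $c\in\{1,2\}$ and write $G=G_c$. Fix a controller $\sigma$ with worst-case loss $\ell$. We construct instances that all have the same states, regions and option policies.

**Tree instances.** A *node* is a sequence $h=(i_0,o_0,i_1,\dots,i_t)$ with $o_k\in\mathcal O_{i_k}$ and $i_{k+1}\ne i_k$. It is a concrete state in region $i_t$. An *edge* is a pair $(h,o)$ with $o\in\mathcal O_{i_t}$. Label each edge by any $(r,p)\in U(i_t,o)$.

Every labelling is realized by an instance in which option $o$ plays action $o$. At $h$, this action pays

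$$
b=\frac{(1-\gamma)r}{1-|p|}\in[0,1]
$$

and moves to $(h,o,j)$ with probability $p_j/\gamma$. With the remaining probability, it moves to an absorbing state of its own, outside all regions, that pays $b$ per step. The discounted transition vector is $p$, and the option's reward is $b+(\gamma-|p|)bV_{\max}=r$.

For an interval ADP, we can add a fixed set of unreachable states whose outcomes attain all interval endpoints. All the instances then have exactly the given intervals.

Discounted values in the tree equal expected total rewards in the process that collects $r$, moves according to $p$, and is killed with probability $1-|p|$. We use this description below.

To make an edge *low*, label it and every edge beneath it by a minimizer of $r+p\cdot\underline V$. By (2), the optimal value beneath it is $\underline V$. Any controller taking a low edge from region $i$ therefore earns at most $\underline V(i)$ from that point on.

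To make an edge *high*, use maximizers of $r+p\cdot\overline V$ instead. The optimal value of taking a high edge is $\overline Q_{i,o}\overline V$.

**The default labelling.** The *spine* consists of the nodes reached using only $o^+$. Make all other edges out of spine nodes low. Let

$$
\mathcal D=\{i:D(i)\ge G(i)\}.
$$

Label the $o^+$ edge at a spine node as follows:

- if the path up to and including that node avoids $\mathcal D$, maximize $p\cdot G$;
- otherwise, minimize $r+p\cdot Z$.

Run the killed process along the spine. Let $X_t$ be its region, and let $\zeta$ be its killing time, so that $\mathbb E\zeta\le V_{\max}$. From time $\zeta$ on, set $X_t=\dagger$, where all rewards and functions vanish. Let $C_t$ be the reward collected before time $t$, and define

$$
Y_t=C_t+\underline V(X_t),\qquad W_t=W(X_t),\qquad e_t=a(X_t)-\underline V(X_t)\ge0.
$$

Let $\tau$ be the first time that $X_t\in\mathcal D\cup\{\dagger\}$. All stopping times below refer to this process and are at most $\zeta$. All processes are bounded by a constant times $\zeta+1$, so optional stopping applies. We write $\mathbb E[A;B]$ for the expectation of $A$ times the indicator of $B$.

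**Lemma A.5.** *For every stopping time $\xi$,*

$$
G(i_0)\le c\,\mathbb E[W_\xi;\ \xi\le\tau]+\mathbb E[Y_\tau+e_\tau-Y_\xi+W_\xi;\ \tau<\xi].
$$

*Proof.* Outside $\mathcal D$, equation (4) implies $G(i)\le P_iG$. Hence $G(X_{t\wedge\tau})$ is a submartingale. Since $G\le cW$ everywhere and $G\le D$ on $\mathcal D$,

$$
G(i_0)\le c\,\mathbb E[W_\xi;\ \xi\le\tau]+\mathbb E[D(X_\tau);\ \tau<\xi].
$$

From time $\tau$ on, $C_t+Z(X_t)$ is a supermartingale, because $Z(i)\ge\underline Q_{i,o^+}Z$. Also, $C_t+Z(X_t)\ge Y_t-W_t$. Therefore

$$
\mathbb E[C_\tau+Z(X_\tau);\ \tau<\xi]\ge\mathbb E[Y_\xi-W_\xi;\ \tau<\xi].
$$

Substituting $D(X_\tau)=Y_\tau+e_\tau-(C_\tau+Z(X_\tau))$ completes the proof. ∎

**Modifying the labelling.** We use two modifications at a spine node in region $i$.

- A *main raise* makes the $o^+$ edge high. The optimal value at the node becomes $\overline V(i)=\underline V(i)+W(i)$.
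- A *side raise* does nothing if $a(i)=\underline V(i)$. Otherwise, it makes high an edge $o\ne o^+$ with $\overline Q_{i,o}\overline V=a(i)$. In either case the optimal value at the node is at least $a(i)$, by Lemma A.1.

We apply these at the nodes where a stopping time stops. No label on the path to such a node changes. The controller thus behaves as under the default labelling up to and including its choice at that node. A side raise changes no spine label at all.

**Lemma A.6.** *If $\sigma$ is deterministic, then $G_2(i_0)\le2\ell$.*

*Proof.* Take $c=2$. Let $\xi$ be the first time on the default spine at which $\sigma$ chooses an option other than $o^+$, or $\zeta$ if there is none.

First, make a main raise at time $\xi$. The controller leaves the spine through a low edge, so it earns at most $\mathbb EY_\xi$. Following the spine until $\xi$ and then acting optimally earns $\mathbb E[Y_\xi+W_\xi]$. Thus

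$$
\ell\ge\mathbb EW_\xi.
$$

Second, start again from the default labelling. Make a main raise at $\xi$ on the event $\{\xi\le\tau\}$, and a side raise at $\tau$ on the event $\{\tau<\xi\}$. The controller again takes no high edge and earns at most $\mathbb EY_\xi$. Following the spine until $\xi\wedge\tau$ and then acting optimally gives

$$
\ell\ge\mathbb E[W_\xi;\ \xi\le\tau]+\mathbb E[Y_\tau+e_\tau-Y_\xi;\ \tau<\xi].
$$

Add the two inequalities and apply Lemma A.5. ∎

**Lemma A.7.** *For any $\sigma$, we have $\displaystyle\ell\ge\frac{c^c}{(c+1)^{c+1}}\,G_c(i_0)$.*

*Proof.* Given a path on the default spine, let $F_t$ be the probability that $\sigma$ chooses an option other than $o^+$ at or before time $t$. Set $F_{-1}=0$ and $F_t=1$ for $t\ge\zeta$. Let $\alpha_t=F_t-F_{t-1}$. For $\theta\in(0,1)$, define

$$
\xi_\theta=\min\{t:F_t\ge\theta\}.
$$

These are stopping times, nondecreasing in $\theta$. For an independent uniform $\theta$, the time $\xi_\theta$ has the conditional law of the controller's departure from the spine, capped at $\zeta$. Put

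$$
y(\theta)=\mathbb EY_{\xi_\theta},\qquad \omega(\theta)=\mathbb EW_{\xi_\theta}.
$$

*Step 1: side raises.* Make a side raise at a stopping time $\nu$. The optimal value is at least $\mathbb E[Y_\nu+e_\nu]$. The controller can use the raised edge only by leaving at time $\nu$, so it earns at most $\int_0^1y+\mathbb E[\alpha_\nu e_\nu]$. Define

$$
\beta(\theta)=\sup_\nu\mathbb E[Y_\nu+(1-\alpha_\nu)e_\nu]-y(\theta).
$$

Taking the supremum over these instances gives

$$
\ell\ge\int_0^1\beta(\theta)\,d\theta. \tag{7}
$$

*Step 2: main raises.* Fix $\theta$ and make a main raise at $\xi_\theta$. The optimal value is at least $y(\theta)+\omega(\theta)$.

Represent the controller's departure time by $\xi_\varphi$, with $\varphi$ uniform. If $\varphi\le\theta$, it takes no high edge and earns at most $y(\varphi)$ in expectation. If $\varphi>\theta$, it stays on the spine until $\xi_\theta$ and earns at most $y(\theta)+\omega(\theta)$ in expectation. Since $y+\beta$ is constant,

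$$
\ell\ge\int_0^\theta\big(y(\theta)+\omega(\theta)-y(\varphi)\big)\,d\varphi
=\theta\big(\omega(\theta)-\beta(\theta)\big)+\int_0^\theta\beta. \tag{8}
$$

*Step 3: relating $\beta$ and $\omega$ to $G$.* Define the nonnegative functions

$$
k_+(\theta)=\mathbb E[(1-\alpha_\tau)e_\tau;\ \xi_\theta=\tau],\qquad
k_-(\theta)=\mathbb E[\alpha_\tau e_\tau;\ \xi_\theta>\tau].
$$

Choosing $\nu=\xi_\theta$ in the definition of $\beta$ gives $\beta\ge k_+$. Choosing $\nu=\xi_\theta\wedge\tau$ gives

$$
\beta(\theta)\ge\mathbb E[Y_\tau+e_\tau-Y_{\xi_\theta};\ \tau<\xi_\theta]+k_+(\theta)-k_-(\theta).
$$

Together with Lemma A.5 and $c\ge1$, this shows that

$$
\beta\ge k_+,\qquad c\,\omega+\beta\ge G(i_0)+k_+-k_-. \tag{9}
$$

*Step 4: averaging the instances.* Let $u=c/(c+1)$ and $\theta_0=u^{c+1}$. Then $\theta_0^{-u}=u^{-c}$ and $\theta_0^{1-u}=u$.

Integrate (8) over $[\theta_0,1]$ against the density $u\theta^{-1-u}$, and add (7). This density has mass $\theta^{-u}-1$ on $[\theta,1]$. Exchanging the order of integration and using $u=c(1-u)$, we obtain

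$$
u^{-c}\ell\ \ge\ u^{-c}\int_0^{\theta_0}\beta+\int_{\theta_0}^1(1-u)\theta^{-u}\big(c\,\omega(\theta)+\beta(\theta)\big)\,d\theta.
$$

Let $w(\theta)=(1-u)\max\{\theta,\theta_0\}^{-u}$. This function is nonincreasing, is at most $u^{-c}$, and satisfies $\int_{\theta_0}^1w=1-u$. By (9) and $k_\pm\ge0$,

$$
u^{-c}\ell\ge(1-u)G(i_0)+\int_0^1w\,(k_+-k_-).
$$

It remains to show that the last integral is nonnegative. On each path, $\xi_\theta=\tau$ exactly when $F_\tau-\alpha_\tau<\theta\le F_\tau$, and $\xi_\theta>\tau$ exactly when $\theta>F_\tau$. The integral is therefore the expectation of

$$
e_\tau\left[(1-\alpha_\tau)\int_{F_\tau-\alpha_\tau}^{F_\tau}w-\alpha_\tau\int_{F_\tau}^1w\right].
$$

Because $w$ is nonincreasing, this is at least $e_\tau\alpha_\tau w(F_\tau)(F_\tau-\alpha_\tau)\ge0$. Hence $\ell\ge u^c(1-u)G(i_0)$, as claimed. ∎

**Completing the proofs.** Lemma A.1 gives convergence. Lemmas A.1 and A.3 bound the losses of $o^-$ and $\rho_Z$ by $W(i_0)$ and $G_2(i_0)$, so $\hat\rho$ loses at most $\Gamma$. Lemma A.2 gives Theorem 3.1(a), Lemma A.6 gives (b), and Lemma A.7 with $c=2$ gives (c).

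Theorem 3.2 follows from Lemma A.4, the inequality $G_1\le\min\{W,G_2\}$, and Lemma A.7 with $c=1$. ∎

**Remark.** The bound in (a) is attained for all $\varepsilon_R\le1$ and $\delta\le\gamma$. Give every region two options, each with $r\in[1-\varepsilon_R,1]$ and $p_j\in[(\gamma-\delta)/(n-1),\gamma/(n-1)]$ for $j\ne i$. Then $\overline V=V_{\max}$ and $\underline V=(1-\varepsilon_R)/(1-\gamma+\delta)$, so $W$ equals the bound. Making a deterministic controller's first edge low and the other edge high forces a loss of $W$.

### A.2 Proof of Theorem 3.3

In both ADPs, each region has two options, *exit* and *go*. Exit has outcome $(1,0)$. Let $q$ be the vector with entry $\gamma$ at the other region and zero at the current one. An option with transition vector $q$ lasts exactly one step.

As the regions alternate, an $m$-state plan has at most $2m$ pairs of region and memory state. It therefore either exits at some time $t<2m$ or never exits.

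**The first ADP.** The outcomes of go are $(r,q)$ with $r\in[0,2(1-\gamma)]$. A plan that never exits loses 1 when all these rewards are zero. A plan that exits at time $t$ loses $\gamma^t$ when they are all $2(1-\gamma)$. Thus every $m$-state plan can lose at least $\gamma^{2m}$.

Consider the controller that exits at the first time $t$ with $\gamma^t\le1/2$. Then $\gamma^t>\gamma/2$. In any instance, compare it with an option policy along the same trajectory of repeated go options. Let $\nu\le\infty$ be that policy's exit time.

- If $\nu\le t$, the policy's advantage is at most $\gamma^\nu-\gamma^t\le1-\gamma/2$.
- If $\nu>t$, its advantage is at most $2(\gamma^t-\gamma^\nu)+\gamma^\nu-\gamma^t\le1/2$.

Hence $\ell_{\det}\le1-\gamma/2$.

**The second ADP.** The outcomes of go are $(0,q)$ and $(2,0)$. A plan that never exits loses 1 if the second outcome never occurs. A plan that exits at time $t$ loses at least $\gamma^t$ if the second outcome first becomes available at time $t$. Again every $m$-state plan can lose at least $\gamma^{2m}$.

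In any instance, let $N\le\infty$ be the first time at which repeated go reaches a state with outcome $(2,0)$. Put $x=\gamma^N$. No option policy earns more than $\mathbb E\max\{1,2x\}$.

Our randomized controller draws $z\in[1/2,1]$ with $\Pr(z\ge v)=1/(4v^2)$ for $v\in[1/2,1]$. It exits at the first time $t$ with $\gamma^t\le z$. If $z\ge x$, it earns $\gamma^t\ge z-(1-\gamma)$. Otherwise it earns $2x$. For $v\in[1/2,1]$,

$$
\mathbb E[z;\ z\ge v]=\frac1{4v}+\int_v^1\frac{ds}{4s^2}=\frac1{2v}-\frac14.
$$

Now condition on $x$, which is independent of $z$.

- If $x\ge1/2$, the shortfall from $2x$ is at most $\mathbb E[2x-z;\ z\ge x]+1-\gamma=1/4+1-\gamma$.
- If $x<1/2$, the shortfall from 1 is at most $1-\mathbb Ez+1-\gamma=1/4+1-\gamma$.

Hence $\ell_{\rm rand}\le5/4-\gamma$. ∎

### A.3 Proof of Theorem 3.5

Fix a starting state $s_0$, and take $\pi^*$ to be a stationary shortest-path policy to the goal. If it never reaches the goal, there is nothing to prove. Otherwise it arrives at some time $t$ and earns $\gamma^{t-1}$.

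Split its trajectory whenever it enters a region different from the last one visited. Each segment corresponds to a pair $(i,j)\in E$. If the segment has length $d$, the option provided by Assumption 3.4 has $\sup p_j\ge\gamma^d$, since $\pi^*$ is one of the competing policies. The product of these suprema is at least $\gamma^t$. Removing cycles from the sequence of regions only increases the product. We obtain a path $j_0=i_0,\dots,j_k=g$ with $k<n$.

For $1\le q<k$, let $[y_q,x_q]$ be the transition interval from $j_{q-1}$ to $j_q$ of the corresponding option. Let $[y_k,x_k]$ be the reward interval of the last option. That option's reward equals $p_g/\gamma$ at every state, so $\gamma^{t-1}\le\prod_qx_q$. Applying (2) backward along the path and then Lemma A.1 gives

$$
V^{o^-}(s_0)\ge\underline V(i_0)\ge\prod_qy_q.
$$

By determinism, every endpoint belongs to the closed set $\{0,1,\gamma,\gamma^2,\dots\}$. Let $d_q=x_q-y_q$, let $I=\{q:d_q>0\}$, and put $m=|I|$. If $m=0$, there is no loss. For $q\in I$ we have $y_q\le\gamma x_q$, and therefore

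$$
x_q\le\min\{1,\ d_q/(1-\gamma)\}.
$$

Telescoping the difference of the two products bounds the loss by

$$
\sum_{q\in I}d_q\prod_{q'\in I\setminus\{q\}}x_{q'}.
$$

Put $\varepsilon=\max\{\varepsilon_R,\varepsilon_T\}$. All $d_q$ are at most $\varepsilon$, and all except possibly $d_k$ are at most $\varepsilon_T$. Each summand is thus at most $\varepsilon$, and also at most

$$
\frac{\prod_{q\in I}d_q}{(1-\gamma)^{m-1}}\le\varepsilon\Big(\frac{\varepsilon_T}{1-\gamma}\Big)^{m-1}.
$$

The loss is at most $\varepsilon m\lambda^{m-1}$, with $m<n$. Averaging over $s_0$ proves the bound. Finally, $m\lambda^{m-1}\le1$ whenever $\lambda\le1/2$. ∎
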